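# Tight Sample Complexity Bounds for the Identification of Every Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the problem-specific sample complexity of identifying an arbitrary uncontrolled linear system with accuracy $\epsilon$ and confidence $1-\delta$. We first strengthen the gramian lower bound of Jedra and Proutiere. A trace is replaced by a log-determinant, and a dimension term is obtained without assuming stability or small $\epsilon$. For cyclic systems, least squares satisfies a converse to the log-determinant bound, whatever the spectrum. For the remaining systems we prove lower bounds using mixtures of alternatives. It follows that, up to factors depending only on the system, the optimal sample complexity is $\epsilon^{-2}\log(1/\delta)$, $\epsilon^{-2+1/m}\log(1/\delta)$ for an integer $m$, or $\log(1/(\epsilon\delta))$. The Jordan form decides which case occurs. In particular, the gramian bound has the right order if and only if the system has an eigenvalue inside the unit circle.

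## I. Introduction

The basic problem of linear system identification is to estimate $A\in\mathbb R^{d\times d}$ from one trajectory of $x_{t+1}=Ax_t+w_t$. Its difficulty varies widely with $A$. Minimax bounds describe only the hardest member of a class, so it is natural to ask how many observations a given system requires.

Jedra and Proutiere [1] posed this question for *locally-stable* algorithms, which are $\epsilon$-accurate with probability $1-\delta$ on all systems within distance $3\epsilon$ of $A$. Their main theorem states that the sample complexity $\tau_A$ of such an algorithm satisfies

$$\epsilon^2\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge \tfrac12\log\tfrac{1}{2.4\,\delta},\tag{1}$$

where $G_T(A)=\sum_{s=1}^{T-1}\Gamma_{s-1}(A)$ and $\Gamma_s(A)=\sum_{k=0}^sA^k(A^k)^\top$. They expected (1) to be tight. Its order in $(\epsilon,\delta)$ was later confirmed for stable systems [2], [3]. To our knowledge, the correct order for general $A$ has remained open.

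In this paper we first strengthen (1) for all $A$ and $\epsilon$ (Theorem 1). The left side of (1) is the minimum over unit vectors $v$ of $\operatorname{tr}(\epsilon^2\Sigma_v)$, where $\Sigma_v$ is the covariance matrix of the signal $(v^\top x_t)_{t<\tau_A}$. We replace this trace by the smaller quantity $\log\det(I+\epsilon^2\Sigma_v)$, and we increase the right side. We also prove $\epsilon^2\lambda_{\min}(G_{\tau_A}(A))\ge(d-3)/72$ for every system. A matrix is *cyclic* if each eigenvalue has a single Jordan block. For such matrices, a large log-determinant is also sufficient for identification (Theorem 2).

We then find the order of the optimal sample complexity for every $A$ (Theorem 3). Two consequences show how far it can be from (1).

- A Jordan block of size $m$ with eigenvalue $1$ requires order $\epsilon^{-2+1/m}\log(1/\delta)$ observations.
- The random walk $A=I_d$, $d\ge2$, requires order $\epsilon^{-2}\log(1/\delta)$ observations, the same order as a stable system.

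In both cases (1) gives only $\epsilon^{-1}\sqrt{\log(1/\delta)}$.

## II. Related work

The closest improvement of (1) is in [3], where the right side becomes $c(d+\log(1/\delta))$ for stable $A$ and small $\epsilon$. Ito and Proutiere [4] extend this to active excitation, again for stable $A$ and for $\epsilon$ at most of order $\|\Gamma_\infty(A)\|_2^{-3}$. For general systems, both papers give a bound of the form (1). Simchowitz et al. [5] treat scalar systems and prove minimax bounds over scaled orthogonal matrices. Djehiche and Mazhar [6] bound from below the mean square risk of least squares, and the minimax risk over classes defined by singular values.

Upper bounds for least squares beyond stability appear in [5], [7], [8]. Zhou and Tu [9] obtain its sharp dependence on the instance for stable systems, and Holberg and Ditlevsen [10] study uniform asymptotics near unit roots. Least squares is inconsistent when an explosive eigenvalue has several Jordan blocks [8], [11]. That is a statement about one estimator. Section VI gives an obstruction for all estimators, and shows that it is already present on the unit circle.

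Several of our tools are borrowed. The Bhattacharyya bound and the volume form of Fano's argument are standard. The use of Borchardt's identity [12] with Gaussian power series comes from Peres and Virág [13]. The Carbery–Wright inequality [14] was applied to trajectories in [15]. Combining a lower bound on the empirical covariance with a self-normalized inequality [16] follows [5], [8]. Section VI-C uses a Doob transform, that is, the classical fact that different Gauss–Markov processes can share their bridges [17]. Section VII-A uses Besag's coding method [18].

## III. Problem formulation

Under $\mathbb P_B$, the state obeys $x_{t+1}=Bx_t+w_t$ with $x_0=0$ and i.i.d. noise $w_t\sim\mathcal N(0,I_d)$. There is no control input, and $B$ always denotes a state matrix. We write $f_B$ for the density of $x=(x_1,\dots,x_T)$, $|\cdot|$ for the Euclidean norm, and $\mathcal B(A,r)$ for the closed Frobenius ball.

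An estimator $\hat A_T$ is a function of $x$ and possibly of independent randomness. As in [1], an algorithm is *$(\epsilon,\delta)$-locally-stable in $A$* if

$$\mathbb P_B\big(\|\hat A_T-B\|_F\le\epsilon\big)\ge1-\delta\qquad\text{for all }B\in\mathcal B(A,3\epsilon)\tag{2}$$

holds for all $T$ from some time on. The first such time is its sample complexity $\tau_A$. Let $\tau_A^\star(\epsilon,\delta)$ be the minimum of $\tau_A$ over all algorithms. Since late observations can be discarded, $\tau^\star_A$ is the smallest $T$ at which some estimator satisfies (2).

Let $X$ be the matrix with rows $x_1^\top,\dots,x_{T-1}^\top$, so that $\mathbb E_B[X^\top X]=G_T(B)$. The covariance matrix $\Sigma_{T,v}(B)$ of $Xv$ has entries $\sum_{k=1}^{\min(s,t)}v^\top B^{s-k}(B^{t-k})^\top v$. Define

$$\mathcal I_T(B,\epsilon)=\min_{|v|=1}\log\det\big(I+\epsilon^2\Sigma_{T,v}(B)\big).\tag{3}$$

## IV. Lower Bounds for Arbitrary Systems

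### A. The Log-Determinant

Gaussian integration gives

$$\mathbb E_B\exp\big(-\tfrac{\epsilon^2}{2}|Xv|^2\big)=\det\big(I+\epsilon^2\Sigma_{T,v}(B)\big)^{-1/2}.\tag{4}$$

We will use three properties of $\mathcal I_T=\mathcal I_T(B,\epsilon)$:

$$\log\big(1+\epsilon^2\lambda_{\min}(G_T(B))\big)\le\mathcal I_T\le\epsilon^2\lambda_{\min}(G_T(B)),\tag{5}$$

$$\mathcal I_{T+T'}\ge\mathcal I_T+\mathcal I_{T'},\tag{6}$$

$$\mathcal I_T\le dT\log\big((1+\|B\|_2)^2+\epsilon^2\big).\tag{7}$$

Inequality (5) follows from $\operatorname{tr}\Sigma_{T,v}=v^\top G_Tv$. For (6), condition on $x_1,\dots,x_T$. The vector $(v^\top x_{T+s})_{0<s<T'}$ is then Gaussian with covariance $\Sigma_{T',v}$, and a nonzero mean only decreases the expectation in (4). For (7), the precision matrix $Q$ of $(x_1,\dots,x_{T-1})$ has determinant $1$ and norm at most $(1+\|B\|_2)^2$. The determinant in (3) equals $\det(Q+\epsilon^2I\otimes vv^\top)$.

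### B. Change of Measure Around a Midpoint

Assume (2) with $\delta\le1/2$. Take $B$ with $\|B-A\|_F<2\epsilon$, a unit vector $v$, and $B_\pm=B\pm\epsilon'vv^\top$. For $\epsilon'$ slightly larger than $\epsilon$, both matrices lie in $\mathcal B(A,3\epsilon)$, and they are more than $2\epsilon$ apart. The parallelogram identity gives

$$\sqrt{f_{B_+}f_{B_-}}=f_B\exp\big(-\tfrac{\epsilon'^2}{2}|Xv|^2\big).$$

The event $\{\|\hat A_T-B_+\|_F\le\epsilon\}$ has probability $p\ge1-\delta$ under $B_+$ and $q\le\delta$ under $B_-$. Cauchy–Schwarz on this event and its complement yields

$$\int\sqrt{f_{B_+}f_{B_-}}\le\sqrt{pq}+\sqrt{(1-p)(1-q)}\le2\sqrt{\delta(1-\delta)}.$$

Using (4) and letting $\epsilon'\downarrow\epsilon$, we get $\mathcal I_T(B,\epsilon)\ge\log\frac1{4\delta(1-\delta)}$. By continuity this holds on all of $\mathcal B(A,2\epsilon)$.

### C. Dependence on the Dimension

Fano's argument requires the gramians of the alternatives, and these may be much larger than the gramian of $A$. We show that this does not happen for most rank-one perturbations.

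Let $d\ge4$, let $\lambda=\lambda_{\min}(G_T(A))$ have unit eigenvector $v$, and suppose $\epsilon^2\lambda\le d/72$. For a unit vector $u$, put $A_u=A+3\epsilon uv^\top$. Under $A_u$, the vector $y=Xv$ solves $y=y^0+K_uy$. Here $y^0$ is the signal that $A$ produces from the same noise, so $\mathbb E|y^0|^2=\lambda$, and

$$(K_u)_{ts}=3\epsilon\,v^\top A^{t-1-s}u\;\mathbf 1\{s<t\}.$$

For uniform $u$, the mean of $\|K_u\|_F^2$ is at most $9\epsilon^2\lambda/d\le1/8$. Hence $U=\{u:\|K_u\|_F\le1/2\}$ covers at least half of the sphere. For $u\in U$ we have $|y|\le2|y^0|$, and therefore

$$\mathrm{KL}(\mathbb P_{A_u},\mathbb P_A)=\tfrac92\epsilon^2\,\mathbb E_{A_u}|y|^2\le18\epsilon^2\lambda.$$

Draw $u$ uniformly from $U$ and consider the event $\{\|\hat A_T-A_u\|_F\le\epsilon\}$. If $x\sim\mathbb P_{A_u}$, its probability is $p\ge1/2$.

Suppose instead that $x\sim\mathbb P_A$, independently of $u$. The event confines $u$ to the ball of radius $1/3$ around $(\hat A_T-A)v/(3\epsilon)$. Surface area is monotone on convex bodies, so this ball contains at most a fraction $3^{1-d}$ of the unit sphere. The probability is thus $q\le2\cdot3^{1-d}$. Data processing gives

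$$18\epsilon^2\lambda\ge p\log(1/q)-\log2\ge(d-3)/2.$$

So $\epsilon^2\lambda\ge(d-3)/72$, whether or not $\epsilon^2\lambda\le d/72$. This inequality is trivial for $d\le3$, and we have proved the following.

**Theorem 1.** *Let $A$ be any matrix, $\epsilon>0$ and $\delta\in(0,1/2]$. The sample complexity of every algorithm that is $(\epsilon,\delta)$-locally-stable in $A$ satisfies*

$$\min_{B\in\mathcal B(A,2\epsilon)}\mathcal I_{\tau_A}(B,\epsilon)\ge\log\frac1{4\delta(1-\delta)}\qquad\text{and}\qquad\epsilon^2\lambda_{\min}\big(G_{\tau_A}(A)\big)\ge\frac{d-3}{72}.$$

The first inequality implies (1), by (5) and $\delta(1-\delta)^2\le4/27<0.15$. For $\delta>1/2$, (1) is vacuous.

For $\delta\le1/4$, the two inequalities give $\epsilon^2\lambda_{\min}(G_{\tau_A}(A))\ge c(d+\log(1/\delta))$ with a universal $c>0$. All perturbations above have rank one, so the proof also works in operator norm. This removes the stability and small-$\epsilon$ assumptions from the bound of [3].

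## V. A Converse for Cyclic Systems

A matrix $B$ is cyclic exactly when $b,Bb,\dots,B^{d-1}b$ form a basis for some $b$. Write $\Gamma^b_s=\sum_{k=0}^sB^kbb^\top(B^k)^\top$ and $G^b_T=\sum_{s=1}^{T-1}\Gamma^b_{s-1}$. Fix a unit vector $b$ maximizing $\sigma=\lambda_{\min}(\Gamma^b_{d-1})$, and set

$$\kappa=\kappa(B)=d^2(1+\|B\|_2)^{2d^2}/\sigma,\qquad\Lambda=\log(d\kappa/\delta).$$

In this section $T>d$, $\delta\le1/2$, $G=G_T(B)$, and all constants are universal.

### A. The Empirical Covariance

We compare $X^\top X$ with $G$, with factors that do not depend on $T$.

*Reduction to one input.* We have $\sigma\Gamma_s\preceq\sum_{k=0}^sB^k\Gamma^b_{d-1}(B^k)^\top\preceq d\,\Gamma^b_{s+d-1}$. For $s\ge d-1$, Cayley–Hamilton and Cauchy–Schwarz give $\Gamma^b_{s+1}\preceq(1+\|B\|_2)^{2d}\Gamma^b_s$. Hence $\Gamma_s\preceq(\kappa/d)\Gamma^b_s$ for these $s$. Since $G\preceq d\sum_{s=d-1}^{T-2}\Gamma_s$,

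$$G^b_T\preceq G\preceq\kappa\,G^b_T.\tag{8}$$

*An exact identity.* Let $\zeta_0,\zeta_1,\dots$ be independent standard complex Gaussians. For a real sequence $h$ with $\|h\|^2:=\sum_{j\ge0}(j+1)h_j^2<\infty$, let $Z_h=(\sum_{s\ge0}h_{r+s}\zeta_s)_{r\ge0}$. This is a Gaussian element of $\ell^2$ with $\mathbb E|Z_h|^2=\|h\|^2$. We claim that

$$\mathbb E\det\big[\langle Z_{h_i},Z_{g_j}\rangle\big]_{i,j\le d}=\det\big[\mathbb E\langle Z_{h_i},Z_{g_j}\rangle\big]_{i,j\le d}.\tag{9}$$

Both sides are linear in each of the $2d$ sequences. They are continuous, by Hölder's inequality and the equivalence of Gaussian moments. The geometric sequences $(a^j)_{j\ge0}$, $a\in(-1,1)$, span a dense subspace, because $\sum_j(j+1)h_ja^j\equiv0$ forces $h=0$.

It therefore suffices to take $h_i$ and $g_j$ geometric, with ratios $a_i$ and $a_j'$. Then $Z_{h_i}=\varphi(a_i)h_i$, where $\varphi(a)=\sum_s\zeta_sa^s$. Put $N_{ij}=(1-a_ia'_j)^{-1}$. By Wick's formula, the left side of (9) is

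$$\det N\cdot\mathbb E\prod_i\varphi(a_i)\overline{\varphi(a_i')}=\det N\cdot\operatorname{per}N,$$

where $\operatorname{per}$ is the permanent. The right side is $\det[N_{ij}^2]$. The equality of these two expressions is Borchardt's identity [12], [13], which proves (9).

*The expected determinant.* Let $\xi_s=b^\top w_s$, and let $Y(\xi)$ have rows $(\sum_{s<t}B^{t-1-s}b\,\xi_s)^\top$ for $1\le t<T$. Condition on the components of the noise orthogonal to $b$. Each $d\times d$ minor of $X$ is then a polynomial in $\xi$ of degree at most $d$. Its degree-$d$ part $\sum_\nu c_\nu\xi^\nu$ is the corresponding minor of $Y(\xi)$.

By the Hermite expansion, the second moment of this minor of $X$ is at least $\sum_\nu\nu!\,c_\nu^2=\mathbb E|\sum_\nu c_\nu\zeta^\nu|^2$. Cauchy–Binet gives $\mathbb E\det(X^\top X)\ge\mathbb E\det(Y(\zeta)^*Y(\zeta))$.

Read from bottom to top, column $i$ of $Y(\zeta)$ is $Z_h$, where $h_j=(B^{T-2-j}b)_i$ for $j\le T-2$ and $h_j=0$ afterwards. By (9) and (8),

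$$\mathbb E_B\det(X^\top X)\ge\det G^b_T\ge\kappa^{-d}\det G.$$

*From expectation to probability.* The Carbery–Wright inequality [14, Theorem 8] states that a nonzero polynomial $p$ of degree at most $k$ in independent Gaussians satisfies $\mathbb P(|p|\le s^k\,\mathbb E|p|)\le C_0ks$. Thus, with probability at least $1-\delta/4$,

$$\det(G^{-1}X^\top X)\ge\kappa^{-d}\big(\delta/(8C_0d)\big)^{2d}.$$

By Markov's inequality, $\operatorname{tr}(G^{-1}X^\top X)\le4d/\delta$ with probability at least $1-\delta/4$. The smallest eigenvalue is at least the determinant divided by the $(d-1)$-th power of the trace. We obtain:

**Proposition 1.** *Let $B$ be cyclic and $T>d$. With $\mathbb P_B$-probability at least $1-\delta/2$,*

$$\alpha G\preceq X^\top X\preceq\beta G,\qquad\text{where }\alpha=e^{-C_1d\Lambda},\quad\beta=4d/\delta.\tag{10}$$

### B. Least Squares

Suppose that $\mathcal I=\mathcal I_T(B,\epsilon)\ge C_2d^3\Lambda$ with $C_2$ large. For fixed $v\ne0$, (4) and Markov's inequality give

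$$\mathbb P_B\big(\epsilon^2|Xv|^2\le\tfrac12\mathcal I|v|^2\big)\le e^{-\mathcal I/4}.$$

Let $r=\sqrt{\alpha/\beta}$. The unit sphere of the norm $|G^{1/2}\cdot|$ has an $r$-net, in that norm, of size at most $(3/r)^d$. With probability at least $1-\delta/4$, every net point $v'$ therefore satisfies $|v'|\le\sqrt2\,\epsilon|Xv'|/\sqrt{\mathcal I}$.

Assume this and (10). Let $v$ lie on that sphere, and let $v'$ be a net point within distance $r$. Then $|Xv|\ge\sqrt\alpha\ge r$ and $|Xv'|\le|Xv|+r\sqrt\beta\le2|Xv|$. Also $|v-v'|\le r\epsilon/\sqrt{\mathcal I}$, by (5). Hence $|v|\le4\epsilon|Xv|/\sqrt{\mathcal I}$, that is,

$$\lambda_{\min}(X^\top X)\ge\mathcal I/(16\epsilon^2).$$

Let $W_i$ collect the $i$-th coordinates of $w_1,\dots,w_{T-1}$. For a deterministic $V\succ0$, the self-normalized inequality [16, Theorem 1] states that, with probability at least $1-\delta'$,

$$|(V+X^\top X)^{-1/2}X^\top W_i|^2\le\log\det(I+V^{-1}X^\top X)+2\log(1/\delta').$$

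Take $V=\alpha G$ and $\delta'=\delta/(4d)$. On the event (10), the right side is at most $Cd^2\Lambda$, and $V+X^\top X\preceq2X^\top X$. So with probability at least $1-\delta$, the squared least squares error is

$$\sum_{i=1}^d|(X^\top X)^{-1}X^\top W_i|^2\le\frac{32\,\epsilon^2}{\mathcal I}\,Cd^3\Lambda\le\epsilon^2.$$

**Theorem 2.** *There is a universal constant $C_2$ with the following property. Let $B$ be any cyclic matrix, $\epsilon>0$, $\delta\in(0,1/2]$ and $T>d$. If*

$$\mathcal I_T(B,\epsilon)\ge C_2\,d^3\log\big(d\,\kappa(B)/\delta\big),$$

*then the least squares estimator satisfies $\mathbb P_B(\|\hat A_T-B\|_F\le\epsilon)\ge1-\delta$.*

## VI. Lower Bounds for Non-Cyclic Systems

From now on, $c$ and $C$ denote positive constants depending only on $A$. We take $\epsilon$ and $\delta$ below thresholds depending only on $A$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $T$.

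Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|\ge1$ and two independent left eigenvectors. Exclude the case $A=aI_2$ with $|a|>1$. We show that (2) implies

$$\delta\ge c\exp(-C\epsilon^2T).\tag{11}$$

### A. Reduction to a Subsystem

Let $V$ have orthonormal columns spanning an $A^\top$-invariant subspace, and put $A_0=V^\top AV$. Given $B_0$, let $B=A+V(B_0-A_0)V^\top$.

Under $\mathbb P_B$, the process $V^\top x_t$ is a linear system with matrix $B_0$ and standard noise. The remaining coordinates obey $(I-VV^\top)x_{t+1}=(I-VV^\top)(Ax_t+w_t)$, so they can be simulated without knowing $B_0$. If $\hat A_T$ satisfies (2) at $A$, then $V^\top\hat A_TV$ satisfies (2) at $A_0$.

Apply this to the span of the real and imaginary parts of the two eigenvectors. For real $\lambda$ we get $A_0=\lambda I_2$. For non-real $\lambda$ we get $A_0=(\operatorname{Re}\lambda)I_4+(\operatorname{Im}\lambda)J$, with $J$ real and $J^2=-I$. We use this reduction in every case except that of real $\lambda$ with $|\lambda|>1$.

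### B. Eigenvalues Outside the Unit Circle

The exponentially large part of the trajectory can reveal any fixed alternative. We therefore let the alternative depend on the observations.

Let $\Theta_0\subset\Theta_1$ be subsets of a Euclidean space with $0<\operatorname{vol}\Theta_1\le C\operatorname{vol}\Theta_0<\infty$. Let $A_\theta\in\mathcal B(A,3\epsilon)$ for $\theta\in\Theta_1$. Suppose that affine maps $\phi_x:\Theta_0\to\Theta_1$, measurable in $x$, have Jacobian at least $1$. Suppose also that $D=A_{\phi_x(\theta)}-A_\theta$ always satisfies $\|D\|_F>2\epsilon$. Under $\mathbb P_{A_\theta}$, set

$$\ell=\log\frac{f_{A_\theta}(x)}{f_{A_\theta+D}(x)}=\frac12\sum_{t<T}|Dx_t|^2-\sum_{t<T}w_t^\top Dx_t.\tag{12}$$

Assume that $\mathbb E|\ell|\le M$ for all $\theta\in\Theta_0$, so that $\ell\le2M$ with probability at least $1/2$. An estimate that is $\epsilon$-accurate for $A_\theta$ fails for $A_\theta+D$. Integrating the failure probability over $\Theta_1$ and changing variables for each fixed $x$, we get

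$$\delta\operatorname{vol}\Theta_1\ge\int\!\!\int_{\Theta_0}f_{A_\theta+D}(x)\,\mathbb P\big(\|\hat A_T-A_\theta\|_F\le\epsilon\mid x\big)\,d\theta\,dx\ge e^{-2M}\big(\tfrac12-\delta\big)\operatorname{vol}\Theta_0.$$

To prove (11), it remains to build such a family with $M=C(1+\epsilon^2T)$.

**Real $\lambda$, $d\ge3$.** Let $V$ have two orthonormal columns with $V^\top A=\lambda V^\top$, and let $e$ be a unit vector orthogonal to them. Put $A_\theta=A+e\theta^\top V^\top$. Let $\Theta_0$ and $\Theta_1$ be the centered discs of radii $\epsilon/2$ and $3\epsilon$ in $\mathbb R^2$. Choose a unit vector $n\perp V^\top x_T$ as a function of $V^\top x_T$, and let $\phi_x(\theta)=\theta+\frac52\epsilon n$.

Since $V^\top A_\theta=\lambda V^\top$, solving the recursion backwards gives

$$Dx_t=-\tfrac52\epsilon\,e\,n^\top\sum_{s=t}^{T-1}\lambda^{t-s-1}V^\top w_s.$$

So $\mathbb E|Dx_t|^2\le C\epsilon^2$, and the sequence $(Dx_t)$ is independent of $(e^\top w_t)$. Thus $\mathbb E|\ell|\le C(\epsilon^2T+\epsilon\sqrt T)$, as required.

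**Non-real $\lambda$.** By Section VI-A we may assume $A=(\operatorname{Re}\lambda)I_4+(\operatorname{Im}\lambda)J$. For $\theta\in\mathbb R^{4\times4}$ put $A_\theta=\theta A\theta^{-1}$. Let $\Theta_0=\mathcal B(I,c\epsilon)$, with $c$ so small that $\|A_\theta-A\|_F\le\epsilon/4$ on $\Theta_0$. Choose a unit vector $n$ orthogonal to $x_{T-1}$ and $x_T$, and set

$$\phi_x(\theta)=H\theta,\qquad H=I+\gamma nn^\top,\qquad\gamma=\frac{5\epsilon/2}{\|nn^\top A-Ann^\top\|_F}.$$

As $A$ has no real eigenvector, $0<\gamma\le C\epsilon$. The Jacobian is $(1+\gamma)^4$, and $\|D\|_F=\frac52\epsilon+O(\epsilon^2)$. We can therefore take $\Theta_1=\{\theta\in\mathcal B(I,C\epsilon):A_\theta\in\mathcal B(A,3\epsilon)\}$.

Write $B=A_\theta$. Then $x_t=B^{t-T}x_T+y_t$, where $y_t=-\sum_{s=t}^{T-1}B^{t-s-1}w_s$ and $\mathbb E|y_t|^2\le C$. The minimal polynomial of $B$ is quadratic with distinct roots, so $B^{-j}=a_jI+b_jB^{-1}$ with $|b_j|\le C|\lambda|^{-j}$. Since $B^{-1}x_T=x_{T-1}+B^{-1}w_{T-1}$,

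$$|n^\top B^{-j}x_T|\le C|\lambda|^{-j}|w_{T-1}|\qquad(j\ge0).$$

Moreover $D=\gamma nn^\top B-\frac{\gamma}{1+\gamma}HBnn^\top$. Hence $|DB^{t-T}x_T|\le C\epsilon|\lambda|^{t-T}|w_{T-1}|$ for $t<T$. The first sum in (12) thus has mean at most $C\epsilon^2T$. The second sum differs by $O(\epsilon)$ in $L^1$ from

$$\sum_{t<T}w_t^\top Dy_t=-T\operatorname{tr}(DB^{-1})+\operatorname{tr}(DR),\qquad R=\sum_{t<T}\big(y_tw_t^\top+B^{-1}\big).$$

The entries of $R$ are centered Gaussian quadratic forms whose coefficients decay geometrically away from the diagonal. So $\mathbb E\|R\|_F^2\le CT$. Finally, $B+D$ is similar to $B$, so $\det(I+DB^{-1})=1$ and $\operatorname{tr}(DB^{-1})=O(\epsilon^2)$. Again $\mathbb E|\ell|\le C(1+\epsilon^2T)$.

### C. Eigenvalues on the Unit Circle

By Section VI-A we may assume $d=2k$, where either $k=1$ and $A=\pm I_2$, or $k=2$ and $A=(\cos\vartheta)I+(\sin\vartheta)J$ with $\sin\vartheta\ne0$. We compare a system that is slightly explosive in all directions with one that is slightly explosive only in a random $k$-dimensional subspace.

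**Step 1: reflecting eigenvalues.** Let $B$ be stable and invertible, and let $\Gamma$ solve $\Gamma=B\Gamma B^\top+I$. Let $V$ be an orthonormal basis of a $B^\top$-invariant subspace. Put

$$L=V^\top BV,\qquad\Gamma_V=V^\top\Gamma V,\qquad S_V=V\Gamma_V^{-1}V^\top,\qquad B_V=(I-S_V)^{-1}B.$$

From $V^\top B=LV^\top$ we get $\Gamma_V-I=L\Gamma_VL^\top\succ0$. It follows that $\det(I-S_V)=(\det L)^2$ and

$$B^\top\big[(I-S_V)^{-1}-I\big]B=B^\top V(L\Gamma_VL^\top)^{-1}V^\top B=S_V.$$

Therefore, for all vectors $y,y'$,

$$(y'-B_Vy)^\top(I-S_V)(y'-B_Vy)=|y'-By|^2-y'^\top S_Vy'+y^\top S_Vy.$$

Let $\mathbb Q_V$ be the law of the trajectory with matrix $B_V$ and noise covariance $(I-S_V)^{-1}$. The last identity telescopes along the trajectory and gives

$$\frac{d\mathbb Q_V}{d\mathbb P_B}=|\det L|^T\exp\big(\tfrac12x_T^\top S_Vx_T\big).\tag{13}$$

**Step 2: the stable system.** If $k=1$, let $P=I$ and $K=0$. If $k=2$, let

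$$P=2(I+JJ^\top)^{-1},\qquad K=\frac{J(I-P)A}{2\sin\vartheta}.$$

Here $JP^{-1}=-P^{-1}J^\top=\frac12(J-J^\top)$, so $PJ+JP=(J-J^\top)P=2J$. Thus $I-P$ anticommutes with $J$. In both cases we obtain $KA-AK=(I-P)A$.

For small $\eta>0$ and $\rho=1-\eta$, take

$$B=\rho\,e^{\eta K}Ae^{-\eta K}=A-\eta PA+O(\eta^2).$$

All positive and negative powers of $A$ are bounded. For $k=2$ we have $A^j=\cos(j\vartheta)I+\sin(j\vartheta)J$. In both cases, as $\eta\to0$,

$$2\eta\Gamma=2\eta\sum_{j\ge0}\rho^{2j}A^j(A^j)^\top+O(\eta)\longrightarrow P^{-1}.$$

**Step 3: the alternatives.** For a unit vector $u$, let $\mathcal V_u$ be the smallest $B^\top$-invariant subspace containing $u$. It has dimension $k$ and depends smoothly on $(u,\eta)$, including at $\eta=0$. We index the objects of Step 1 by $u$ for the subspace $\mathcal V_u$, and by $*$ for the whole space.

Let $P_u=V(V^\top P^{-1}V)^{-1}V^\top$, where $V$ is a basis of $\mathcal V_u$ at $\eta=0$. Uniformly in $u$, we have $S_*=2\eta P+o(\eta)$ and $S_u=2\eta P_u+o(\eta)$.

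The Lyapunov equation gives $AP^{-1}A^\top=P^{-1}$ in the limit. So $A^\top$ is an isometry of the inner product defined by $P^{-1}$. At $\eta=0$, the orthogonal complement of $\mathcal V_u$ for this inner product is therefore some $\mathcal V_{u'}$, and $P=P_u+P_{u'}$. Consequently,

$$B_*=A+\eta(P_u+P_{u'})A+o(\eta),\qquad B_u=A+\eta(P_u-P_{u'})A+o(\eta).$$

Fix a complementary pair $u_0,u_0'$, ordered so that $\|P_{u_0}A\|_F\le\|P_{u_0'}A\|_F=:g$, and set $\eta=5\epsilon/(4g)$. Up to $o(\epsilon)$, the matrices $B_*$ and $B_{u_0}$ are within $\frac52\epsilon$ of $A$ and are exactly $\frac52\epsilon$ apart. By continuity there is a spherical cap $U=\{u:|u-u_0|\le2r_0\}$, independent of $\epsilon$, such that

$$B_*,B_u\in\mathcal B(A,3\epsilon)\quad\text{and}\quad\|B_*-B_u\|_F>2\epsilon\qquad\text{for all }u\in U.\tag{14}$$

**Step 4: the mixture.** Let $\bar{\mathbb Q}$ be the average of $\mathbb Q_u$ over $u$ uniform in $U$. By (13),

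$$\frac{d\bar{\mathbb Q}}{d\mathbb Q_*}=\rho^{-kT}\,\mathbb E_u\exp\big(-\tfrac12x_T^\top(S_*-S_u)x_T\big).\tag{15}$$

We have $S_*=\Gamma^{-1}$ and $B_*=\Gamma(B^\top)^{-1}\Gamma^{-1}$. The condition number of $\Gamma$ is bounded, so all singular values of $B_*^j$ lie between $c\rho^{-j}$ and $C\rho^{-j}$. Under $\mathbb Q_*$, the covariance of $x_T$ is thus within constant factors of $\sum_{j<T}\rho^{-2j}I$.

Let $z$ be the unit vector in the direction of $S_*x_T$. Its density on the sphere is bounded below by a constant, and $x_T^\top S_*x_T$ has mean at most $C\rho^{-2T}$. For $C$ large enough, the event

$$\mathcal E=\{|z-u_0|\le r_0,\ \ x_T^\top S_*x_T\le C\rho^{-2T}\}$$

therefore has $\mathbb Q_*(\mathcal E)\ge c$. On $\mathcal E$,

$$x_T^\top(S_*-S_u)x_T=\min_{v\in\mathcal V_u}|\Gamma^{1/2}(S_*x_T-v)|^2\le C\rho^{-2T}\operatorname{dist}(z,\mathcal V_u)^2.$$

Consider the unit vectors $u$ within distance $r_0\rho^T/2$ of some unit vector $\tilde u\in\mathcal V_z$ with $|\tilde u-z|\le r_0/2$. They belong to $U$. They form an arc of the circle if $k=1$, and a tube around an arc in the 3-sphere if $k=2$. In both cases their measure is at least $c\rho^{kT}$.

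For such $u$ we have $\operatorname{dist}(z,\mathcal V_u)\le C\rho^T$, because $z\in\mathcal V_{\tilde u}$ and $u\mapsto\mathcal V_u$ is Lipschitz. Hence the ratio (15) is at least $c$ on $\mathcal E$, for every $T$.

**Step 5: restoring the noise covariance.** The laws $\mathbb Q_V$ and $\mathbb P_{B_V}$ differ only in their noise. Since $\|S_V\|_2\le C\epsilon$,

$$\mathbb E_{B_V}\Big[\Big(\frac{d\mathbb Q_V}{d\mathbb P_{B_V}}\Big)^2\Big]=\Big(\frac{\det(I-S_V)}{\sqrt{\det(I-2S_V)}}\Big)^T\le e^{C\epsilon^2T}.$$

Let $F=\{\|\hat A_T-B_*\|_F\le\epsilon\}$. By (2), (14) and Cauchy–Schwarz, both $\mathbb Q_*(F^c)$ and $\bar{\mathbb Q}(F)$ are at most $\sqrt\delta\,e^{C\epsilon^2T}$. Step 4 gives

$$c\le\mathbb Q_*(\mathcal E)\le\mathbb Q_*(F^c)+C\,\bar{\mathbb Q}(F),$$

and (11) follows. All cases are now covered.

**Proposition 2.** *Suppose that $A$ has an eigenvalue of modulus at least $1$ with more than one Jordan block, and that $A$ is not $aI_2$ with $|a|>1$. Then $\tau^\star_A\ge c\,\epsilon^{-2}\log(1/\delta)$ for all small enough $\epsilon$ and $\delta$.*

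## VII. The Optimal Sample Complexity

### A. Two Auxiliary Upper Bounds

To confirm that our lower bounds are tight, we need estimators for the matrices that Theorem 2 does not cover.

**Arbitrary $A$.** Let $B\in\mathcal B(A,3\epsilon)$, $M=(I+B^\top B)^{-1}$ and $T=4n$. Given all other states, the states $x_{4j+2}$, $0\le j<n$, are independent with laws

$$\mathcal N\big(MBx_{4j+1}+MB^\top x_{4j+3},\,M\big).$$

This is a Gaussian regression with a fixed $n\times2d$ design $Z$, whose rows are $(x_{4j+1}^\top,x_{4j+3}^\top)$.

Given only the states $x_{4j}$, the rows of $Z$ are independent Gaussians. Their common covariance is at least $(1+\|B\|_2)^{-2}I$, by the bound on the precision matrix used for (7). Project the columns of $Z$ onto an $(n-2d)$-dimensional subspace orthogonal to their conditional means. This shows that $Z^\top Z$ dominates a Wishart matrix with $n-2d$ degrees of freedom and that covariance.

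The singular values of a standard Gaussian $q\times p$ matrix, $q\ge p$, lie within $\sqrt p+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$ [19]. For $n\ge C\log(1/\delta)$, we get $Z^\top Z\succeq cnI$ with probability at least $1-\delta/3$.

Let $\hat F$ be the regression estimate of $MB$. On this event its error is conditionally centered Gaussian with covariance at most $(C/n)I$. The unbiased residual covariance $\hat M$ is a normalized Wishart matrix with mean $M$ and $n-2d$ degrees of freedom. Both errors are therefore at most $C\sqrt{\log(1/\delta)/n}$, with overall probability at least $1-\delta$. So $\hat M^{-1}\hat F$ satisfies (2) once $n\ge C\epsilon^{-2}\log(1/\delta)$.

**The matrix $aI_2$, $|a|>1$.** For some $r>1$, every $B\in\mathcal B(A,3\epsilon)$ has singular values at least $r$. Hence $G_T(B)\succeq\Gamma_{T-2}(B)\succeq r^{2(T-2)}I$.

Take $T=\lceil C\log(1/(\epsilon\delta))\rceil$ and $\omega^2=4T/\delta$. With probability at least $1-\delta/2$, we have $\sum_{t<T}|w_t|^2\le\omega^2$. If $\lambda_{\min}(X^\top X)\ge\omega^2/\epsilon^2$, output the least squares estimate, whose error on this event is at most $\epsilon$. Otherwise output $\hat aI$, where $\hat a=x_{T-1}^\top x_T/|x_{T-1}|^2$.

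Write $B=a'I+E$ with $\operatorname{tr}E=0$, and let $s=\|E\|_F$.

- Suppose $s\ge\epsilon/4$. The symmetric matrix of the quadratic form $b\mapsto\det[b,Bb]$ has Frobenius norm $s$, so $\kappa(B)\le C/s^2$. By Proposition 1, the least squares branch is taken with probability at least $1-\delta/2$.
- Suppose $s<\epsilon/4$. With probability at least $1-\delta/2$, we have $|x_{T-1}|\ge\delta r^{T-2}/2\ge4\omega/\epsilon$. Then $|\hat a-a'|\le\epsilon/2$ and $\|\hat aI-B\|_F^2\le\epsilon^2/2+s^2<\epsilon^2$. Both branches are accurate.

**Proposition 3.** *For every $A$ and all small enough $\epsilon,\delta$, we have $\tau^\star_A\le C\epsilon^{-2}\log(1/\delta)$. For $A=aI_2$ with $|a|>1$, we have $\tau^\star_A\le C\log(1/(\epsilon\delta))$.*

### B. Evaluating the Bounds

**An eigenvalue inside the unit circle.** If $B$ has an eigenvalue $\mu$ with $|\mu|<1$, testing $G_T(B)$ on a left eigenvector gives $\lambda_{\min}(G_T(B))\le T/(1-|\mu|^2)$. If moreover $B\in\mathcal B(A,2\epsilon)$, Theorem 1 and (5) give

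$$\tau^\star_A\ge(1-|\mu|^2)\,\epsilon^{-2}\log\tfrac1{4\delta}.\tag{16}$$

When $A$ itself has such an eigenvalue, this matches Proposition 3.

**Cyclic $A$ with smallest eigenvalue modulus $1$.** Let $m$ be the largest multiplicity of an eigenvalue on the unit circle, attained at $\lambda$.

For a cyclic vector $b$, pole placement shows that $h\mapsto\det(zI-A-bh^\top)$ is an affine bijection from $\mathbb R^d$ onto the real monic polynomials of degree $d$. In the characteristic polynomial of $A$, replace $(z-\lambda)^m$ by $(z-\lambda)^m-c\epsilon(-\lambda)^m$. Do the same for the conjugate factor if $\lambda$ is not real. For small $c$, the result is the characteristic polynomial of some $B\in\mathcal B(A,2\epsilon)$. It has the root $\lambda(1-(c\epsilon)^{1/m})$, so (16) gives

$$\tau^\star_A\ge c\,\epsilon^{-2+1/m}\log(1/\delta).$$

For the converse, let $n\ge2$, and let $B$ be any matrix whose eigenvalues $\mu_i$ all have modulus at least $1-1/n$. For $1\le j\le n$ we have $|\mu_i|^{-j}\le4$, and Cayley–Hamilton gives $\prod_i(I-\mu_i^{-j}B^j)=0$. Expanding the product shows that $1\le25^d\sum_{l=1}^d|v^\top B^{jl}|^2$ for every unit vector $v$. Summing over $j$ gives $n\le d\,25^d\,v^\top\Gamma_{dn}(B)v$, and hence

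$$\lambda_{\min}\big(G_{(d+2)n}(B)\big)\ge n^2/(d\,25^d).\tag{17}$$

On $\mathcal B(A,3\epsilon)$, the coefficients of the characteristic polynomial move by $O(\epsilon)$, so a root of multiplicity $m'$ moves by $O(\epsilon^{1/m'})$. Thus (17) applies throughout the ball with $n=\lfloor c\epsilon^{-1/m}\rfloor\le1/\epsilon$. By (5) and (6),

$$\mathcal I_{j(d+2)n}(B,\epsilon)\ge c\,j\,\epsilon^2n^2.$$

Since $\kappa$ is bounded near $A$, Theorem 2 applies with $j=\lceil C(\epsilon n)^{-2}\log(1/\delta)\rceil$. This gives $\tau^\star_A\le C\epsilon^{-2+1/m}\log(1/\delta)$.

**Cyclic $A$ with all eigenvalues outside the unit circle.** For some $r>1$ we have $\|B^{-j}\|_2\le Cr^{-j}$, uniformly for $B$ near $A$. So $\mathcal I_T(B,\epsilon)\ge\log(1+c\epsilon^2r^{2T})$, and Theorem 2 gives $\tau^\star_A\le C\log(1/(\epsilon\delta))$.

The reverse inequality holds for every $A$. Theorem 1 and (7) give $\tau^\star_A\ge c\log(1/\delta)$. Theorem 1, (5) and $\|G_T(A)\|_2\le C^T$ give $\tau^\star_A\ge c\log(1/\epsilon)$.

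Together with Propositions 2 and 3, these estimates cover every matrix.

**Theorem 3.** *For every $A\in\mathbb R^{d\times d}$ there are positive constants $c,C,\epsilon_0,\delta_0$ such that*

$$c\,R_A(\epsilon,\delta)\le\tau^\star_A(\epsilon,\delta)\le C\,R_A(\epsilon,\delta)\qquad\text{for all }\epsilon\le\epsilon_0,\ \delta\le\delta_0,$$

*where the rate $R_A$ is as follows.*

1. *$R_A=\log(1/(\epsilon\delta))$ if $A$ is cyclic and all its eigenvalues have modulus greater than $1$, or if $A=aI_2$ with $|a|>1$.*
2. *$R_A=\epsilon^{-2+1/m}\log(1/\delta)$ if $A$ is cyclic and its smallest eigenvalue modulus is $1$. Here $m$ is the size of its largest Jordan block on the unit circle.*
3. *$R_A=\epsilon^{-2}\log(1/\delta)$ in all other cases.*

We can now decide when (1) is tight. If $A$ has an eigenvalue inside the unit circle, (1) gives the rate of case 3, by the argument for (16). Otherwise, (17) shows that (1) already holds at a time of order $\epsilon^{-1}\sqrt{\log(1/\delta)}$. In case 1, it holds at a time of order $\log(1/\epsilon)+\log\log(1/\delta)$.

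**Corollary 1.** *The bound (1) determines $\tau_A^\star$ for all small $\epsilon$ and $\delta$, up to a factor depending only on $A$, if and only if $A$ has an eigenvalue of modulus less than $1$.*

### C. Examples

**Chains of integrators.** The double integrator $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ has sample complexity of order $\epsilon^{-3/2}\log(1/\delta)$. For the triple integrator the order is $\epsilon^{-5/3}\log(1/\delta)$. Two decoupled copies of either system form a non-cyclic matrix, and the order rises to $\epsilon^{-2}\log(1/\delta)$.

**Orthogonal systems.** An orthogonal matrix with distinct eigenvalues has order $\epsilon^{-1}\log(1/\delta)$. One with a repeated eigenvalue has order $\epsilon^{-2}\log(1/\delta)$. This is consistent with the fast rate of least squares at an orthogonal matrix [5]. Local stability also requires accuracy at the slightly explosive neighbours built in Section VI-C, and no estimator keeps the fast rate on all of them.

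## VIII. Concluding remarks

We have strengthened the gramian lower bound and determined the order in $(\epsilon,\delta)$ of the sample complexity of every uncontrolled system with standard Gaussian noise. The constants in Theorems 1 and 2 are universal, while those in Theorem 3 depend on $A$. The exact dependence on the dimension remains open, and we do not claim that the factor $d^3$ in Theorem 2 is sharp. It would also be useful to know which control inputs remove the obstructions of Section VI.
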